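# Exact Agreement with Bayes of Generalised Variational Inference Posteriors Robust to Prior Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised Variational Inference (GVI) with a bounded divergence is robust to prior misspecification: whatever the prior, the excess empirical loss of the posterior is at most a constant over $n$. We ask what this guarantee costs when the prior is right. With a bounded divergence the posterior collapses, and its credible balls have coverage tending to zero. We show that this cost is avoidable. For each $\kappa>0$ we construct a divergence, convex in its first argument and obeying the data processing inequality, that gives the same guarantee with constant $\kappa$ on any Polish space. Its posterior is typically *equal* to the Bayes posterior. In the $d$-dimensional Gaussian linear model, for every sample size and every well specified prior, the two differ with probability at most $9\,\mathbb P(\chi^2_d>2\kappa)$ once $\kappa-\sqrt\kappa\ge d/2+1$. No updating rule with the same guarantee improves on this bound by more than the factor $9$. We extend the agreement to regular and to infinite dimensional models, and show that $d/2$ is the threshold for the constants compatible with a Bernstein–von Mises theorem.

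## 1. Introduction

Consider a statistician who holds a prior $\Pi$ on a hypothesis space $\Theta$ but is unsure whether to trust it. She would like an updating rule that (a) overrules the prior when it is misspecified, even if its support excludes the truth, and (b) returns the Bayes posterior when it is well specified.

Generalised Variational Inference, due to Knoblauch, Jewson, and Damoulas [11], is a natural place to look for such a rule. Take a loss $L_n$ built from observations $X_1^n$, a learning rate $\beta>0$, a divergence $D$, and a family $\mathcal Q\subset\mathcal P(\Theta)$. A GVI posterior is any
$$
Q_n\in\operatorname*{arg\,min}_{\nu\in\mathcal Q}\Big\{n\int L_n\,d\nu+\beta^{-1}D(\nu:\Pi)\Big\}.\tag{1}
$$
Mildner, Giampouras, and Damoulas [13] achieve (a) by bounding the divergence. If $D\le\kappa$ and $\mathcal Q$ contains the Dirac measures, their Proposition 5 gives, for every prior,
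$$
\int L_n\,dQ_n-\inf_\Theta L_n\le\frac{\kappa}{n\beta}.\tag{2}
$$
From this they derive consistency and rates of convergence, going beyond the earlier consistency theory of [10]. These results leave (b) untouched, and they raise three questions. What does a bounded divergence do to a prior that needed no correction? Can one divergence, chosen without reference to the loss or the sample size, satisfy (2) and still reproduce Bayes' rule? If so, how often must the two disagree?

Some disagreement is unavoidable. Bayes' rule violates (2) under a bad prior, and a penalty for which the Gibbs variational principle is exact for every loss must be the Kullback–Leibler (KL) divergence [17, Proposition 3]; see also [2]. The explicit solutions of (1) known for $f$-divergences [1, 3, 18] replace the exponential weights of Bayes' rule by other weights, whether or not the prior conflicts with the data.

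Following Bayes' rule until the prior becomes untenable is an old idea. It underlies the restricted Bayes rules of Hodges and Lehmann [8], the limited translation estimators of Efron and Morris [5], and Ortoleva's updating model [15]. One can meet (a) and (b) by simply switching procedures after a test. Our concern is whether the divergence in (1) can do this by itself. The closest construction we know is that of Dupuis and Mao [4], who restrict the test functions in the Donsker–Varadhan formula and retain the Gibbs posterior for losses in the restricted class. For a uniformly bounded class their divergence is bounded, and our Theorem 2 shows that its posterior collapses. We instead keep all non-negative bounded test functions and alter the log-partition function.

The main contribution of this paper is Theorem 4, together with the finite sample bound behind it, Proposition 6. These show that a single divergence satisfies (2) and gives exactly the Bayes posterior under every well specified prior, outside an event whose worst-case probability is optimal up to an absolute constant. No density, support, or prior mass condition is needed. We also prove that bounded divergences cannot behave in this way, and we determine how quickly a wrong prior can be forgotten by a divergence that admits a Bernstein–von Mises theorem.

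Section 2 gives the assumptions and constructs the divergence. Section 3 states the main results, and Section 4 gives the finite sample bound and an extension to regular models. Section 5 contains examples, Section 6 the proofs, and Section 7 concluding remarks.

## 2. Preliminaries

### 2.1. Notation

The space $\Theta$ is Polish, and $\mathcal P(\Theta)$ carries the topology of weak convergence. We write $\nu f=\int f\,d\nu$ and $L_n(A)=\inf_A L_n$. The data have law $P_0$. Put
$$
\Lambda_n:=L_n-L_n(\Theta),\qquad \ell_n:=n\beta\Lambda_n .
$$
Then (1) is the minimisation of $\nu\ell_n+D(\nu:\Pi)$, and (2) reads $Q_n\ell_n\le\kappa$. Unless stated otherwise, $\mathcal Q=\mathcal P(\Theta)$ and neither $D$ nor $\beta$ depends on $n$. Posteriors appearing in probability statements are measurable selections.

Call a measurable $g:\Theta\to[0,\infty]$ *admissible* if $\Pi\{g<\infty\}>0$, and let $\Pi^g$ be the probability measure proportional to $e^{-g}\Pi$. The (generalised) Bayes posterior is $\Pi_n:=\Pi^{\ell_n}$. It is defined exactly when $\ell_n$ is admissible, which for a finite loss is so under every prior.

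A *divergence* is a map $D:\mathcal P(\Theta)^2\to[0,\infty]$ that vanishes exactly on the diagonal. It is *monotone* if it obeys the data processing inequality $D(\nu K:\Pi K)\le D(\nu:\Pi)$ for all Markov kernels $K$ on $\Theta$. All $f$-divergences and Rényi divergences are monotone.

### 2.2. Assumptions

The first assumption is in force throughout. It is all that the construction needs.

**Assumption 1.** The loss $L_n:\Theta\to\mathbb R\cup\{+\infty\}$ is jointly measurable in the data and $\theta$, and attains a finite minimum at a measurable $\hat\theta_n$.

The next three describe a regular parametric problem, in the spirit of [14]. The model may be misspecified.

**Assumption 2.** We have $\Theta\subset\mathbb R^d$ and $\hat\theta_n\to\theta^\star$ $P_0$-a.s., where $\theta^\star$ is an interior point. There is a positive definite matrix $H$, with $q(h):=\frac12h^\top Hh$, for which the following holds. For each $\eta\in(0,1)$ there are non-random $r,c>0$ such that, almost surely for all large $n$,
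$$
\begin{aligned}
(1-\eta)\,q(\theta-\hat\theta_n)\le\Lambda_n(\theta)&\le(1+\eta)\,q(\theta-\hat\theta_n)&&\text{if }|\theta-\hat\theta_n|\le r,\\
\Lambda_n(\theta)&\ge c&&\text{otherwise.}
\end{aligned}\tag{3}
$$

We may always decrease $r$, at the expense of decreasing $c$.

**Assumption 3.** The sequence $\sqrt n(\hat\theta_n-\theta^\star)$ converges in law to a non-degenerate Gaussian.

**Assumption 4.** There is a bounded, non-random $L$ with $\sup_\Theta|L_n-L|\to0$ $P_0$-a.s.

Assumption 4 is used only in Theorem 5.

### 2.3. Misspecified and Well Specified Priors

We use the guarantee (2) as our notion of robustness.

**Definition 1.** An updating rule $(\Pi,X_1^n)\mapsto Q_n$ is *$\kappa$-robust* if $Q_n\ell_n\le\kappa$ for every prior and every sample for which $\Pi_n$ is defined.

By Markov's inequality, such a rule satisfies
$$
Q_nA\le\frac{\kappa}{n\beta\,(L_n(A)-L_n(\Theta))}
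$$
for every measurable $A$ with $L_n(A)>L_n(\Theta)$. The concentration and rate statements of [13] rest on this inequality, so they hold for every $\kappa$-robust rule.

To say that a prior is well specified, we need a model $\{P_\theta\}$ under which $X_1^n$ has jointly measurable densities $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. Let $\mathbb P_\Pi$ be the joint law of $\vartheta\sim\Pi$ and $X_1^n\sim P_\vartheta$. Whenever $\mathbb P_\Pi$ appears, we take $L_n=-n^{-1}\log p_\theta(X_1^n)$ and $\beta=1$. Then $\ell_n(\theta)=\log(p_{\hat\theta_n}/p_\theta)$, and $\Pi_n$ is the conditional law of $\vartheta$ given the data.

### 2.4. A Limited Kullback–Leibler Divergence

Fix $\kappa>0$. For admissible $g$ and $0<s\le1$ put
$$
G_g(s):=-\log\Pi e^{-sg}+\kappa\log\frac1s,\qquad V(g):=\inf_{0<s\le1}G_g(s).
$$

**Definition 2.** The *limited KL divergence* is
$$
D_\kappa(\nu:\Pi):=\sup\{V(f)-\nu f:\ f\ge0\text{ bounded and measurable}\}.
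$$

Allowing only $s=1$ would give the Donsker–Varadhan formula for $D_{KL}$. The infimum over $s$ lets the loss be discounted by a factor $s$ at the price $\kappa\log(1/s)$. The resulting GVI problem can be solved completely.

**Theorem 1.** *The map $D_\kappa$ is a monotone divergence, convex and lower semi-continuous in its first argument, and $D_\kappa\le D_{KL}$.*

*Moreover, suppose that $\ell_n$ is admissible, and let $S_n$ be the set of maximisers of $s\mapsto s^\kappa\,\Pi e^{-s\ell_n}$ on $(0,1]$. Then $S_n$ is non-empty and compact, and the GVI posteriors under $D_\kappa$ are exactly the measures*
$$
Q_n=\int_{S_n}\big\{s\,\Pi^{s\ell_n}+(1-s)R\big\}\,\rho(ds),\tag{4}
$$
*where $\rho\in\mathcal P(S_n)$ and $R\in\mathcal P(\Theta)$ is carried by the minimisers of $L_n$. Each of them satisfies $Q_n\ell_n\le\kappa$.*

If $S_n=\{s\}$ and $\hat\theta_n$ is unique, then $Q_n=s\,\Pi^{s\ell_n}+(1-s)\delta_{\hat\theta_n}$. The same number $s$ tempers the Bayes posterior and fixes its weight against the loss minimiser. We write
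$$
B_n:=\{S_n\ne\{1\}\}.
$$
Outside this event, $\Pi_n$ is the only GVI posterior under $D_\kappa$.

## 3. Main Results

We begin with what a bounded divergence does to the posterior uncertainty. The following result requires neither convexity nor monotonicity, and it allows a restricted family $\mathcal Q$.

**Theorem 2.** *Let $\Theta\subset\mathbb R^d$ and let $\mathcal Q$ contain the Dirac measures. Suppose $D(\cdot:\Pi)$ is lower semi-continuous and finite at every Dirac measure. There is a Lebesgue null set $N$, depending only on $D$ and $\Pi$, with the following property. Under Assumptions 2 and 3 with $\theta^\star\notin N$, any GVI posteriors satisfy*
$$
Q_n\ell_n\to0\quad\text{in }P_0\text{-probability}.
$$
*Consequently, for each $\gamma\in(0,1)$, a smallest closed ball of $Q_n$-mass at least $\gamma$ contains $\theta^\star$ with probability tending to $0$.*

*Moreover, if $D$ is monotone and $\Pi$ has no atoms, then $N$ may be taken empty.*

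Thus, in regular problems, the left side of (2) is $o_P(1/n)$ for the fixed bounded divergences of [13]. For Bayes with a smooth prior it is asymptotic to $d/(2n\beta)$. The smaller value means that the posterior is far narrower than the sampling error of its own centre.

The collapse is caused by boundedness, and robustness alone does not force it.

**Theorem 3.** *Make Assumption 2 and let $D=D_\kappa$. Suppose that, near $\theta^\star$, the prior has a Lebesgue density which is continuous and positive at $\theta^\star$. If $\kappa>d/2$, then $P_0$-a.s.*
$$
Q_n=\Pi_n\quad\text{for all sufficiently large }n.
$$
*If $\kappa<d/2$, then $Q_n\{\hat\theta_n\}=1-O(1/n)$ $P_0$-a.s.*

For $\kappa>d/2$ the GVI posterior therefore inherits the Bernstein–von Mises theorem and the limiting coverage of $\Pi_n$, while remaining $\kappa$-robust.

Our main result removes every condition on the prior, and holds at each sample size.

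**Theorem 4.** *Let $X_1^n\sim\mathcal N(\mathbf A\theta,\sigma^2I_n)$, where $\theta\in\Theta=\mathbb R^d$, the matrix $\mathbf A$ has rank $d$, and $\sigma$ is known. If $\kappa-\sqrt\kappa\ge d/2+1$, then the GVI posterior under $D_\kappa$ is $\kappa$-robust and*
$$
\sup_{\Pi\in\mathcal P(\Theta)}\mathbb P_\Pi(Q_n\ne\Pi_n)\le 9\,\mathbb P(\chi^2_d>2\kappa).
$$
*Moreover, every $\kappa$-robust updating rule, whether or not it has the form (1), satisfies*
$$
\sup_{\Pi\in\mathcal P(\Theta)}\mathbb P_\Pi(Q_n\ne\Pi_n)\ge \mathbb P(\chi^2_d>2\kappa).
$$

The prior may be discrete, sparse, singular, or dependent on $n$. A statistician who believes it can adopt $D_\kappa$ knowing that her posterior will very probably be unchanged. If she is wrong, (2) still protects her.

Definition 1 constrains the posterior under good priors as well as bad ones. One might hope for a divergence that behaves like Bayes under good priors and discards bad ones at a faster rate than $1/n$. For monotone divergences this is impossible, and the constant is again $d/2$.

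**Theorem 5.** *Make Assumptions 2–4 and let $D$ be any monotone divergence. Suppose that for some prior there are GVI posteriors under which the law of $\sqrt{n\beta}(\theta-\hat\theta_n)$ converges weakly, in probability, to $\mathcal N(0,H^{-1})$. Then for every $\theta_1\ne\theta^\star$, any GVI posteriors $Q_n'$ for the prior $\delta_{\theta_1}$ satisfy*
$$
\limsup_{n\to\infty}\ n\beta\,\big(L(\theta_1)-L(\Theta)\big)\,Q_n'\{\theta_1\}\ \ge\ \frac d2\qquad P_0\text{-a.s.}
$$
*For $D=D_\kappa$, the sequence on the left converges to $\kappa$.*

By Theorem 3, every $D_\kappa$ with $\kappa>d/2$ meets the hypothesis, so the constant is sharp. The speed at which a monotone divergence abandons a single wrong hypothesis thus limits the dimension in which it can have a Bernstein–von Mises theorem.

## 4. Finite Sample Bound and Extensions

### 4.1. A Finite Sample Bound

The upper bound of Theorem 4 comes from an inequality that holds on every Polish space. Let $Y_n:=\ell_n(\vartheta)$ be the log-likelihood ratio statistic at the true parameter, and let $\mathcal C_n:=\int\sup_\theta p_\theta\,d\mu$ be the Shtarkov integral [16]. For $m>1$ define
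$$
\phi_m(y):=e^{y-\kappa}\Big(\frac\kappa y\Big)^{\kappa}\Big(1+m\Big(\frac y\kappa-1\Big)\Big)_+\quad(y>0),\qquad\phi_m(0):=0.
$$
This function is continuous and vanishes on $[0,\kappa(1-1/m)]$.

**Proposition 6.** *For every prior, every $m>1$, and every event $E\in\sigma(X_1^n)$,*
$$
\mathbb P_\Pi(B_n\cap E)\le\mathbb E_\Pi\big[\phi_m(Y_n)\mathbf 1_E\big].
$$
*Moreover, if $\kappa>1$, then $\sup_\Pi\mathbb P_\Pi(B_n)\le e^{-\kappa}\,\mathcal C_n$.*

The prior enters only through an average of sampling laws of the likelihood ratio statistic. The proof uses the fact that the true parameter is a draw from the posterior, as in pivotal model checks [9]. For related uses of Shtarkov integrals in risk bounds, see [7].

### 4.2. Regular Models

In regular models, Wilks' theorem can replace the exact chi-square law.

**Theorem 7.** *Let $\Theta\subset\mathbb R^d$ and $\kappa-\sqrt\kappa\ge d/2+1$. Suppose there are constants $0<c\le C$ and events $E_n\in\sigma(X_1^n)$ on which*
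$$
cn|\theta-\hat\theta_n|^2\le\ell_n(\theta)\le Cn|\theta-\hat\theta_n|^2\quad\text{for all }\theta\in\Theta .
$$
*Let $\Pi$ be any prior such that, for $\Pi$-almost every $\theta$, we have $P_\theta(E_n)\to1$ and $2\ell_n(\theta)\to\chi_d^2$ in law under $P_\theta$. Then*
$$
\limsup_n\mathbb P_\Pi(B_n)\le9\,\mathbb P(\chi^2_d>2\kappa).
$$

For example, take independent observations from a minimal exponential family, with $\Theta$ a compact convex subset of the interior of the natural parameter space. Let $E_n$ be the event that $\hat\theta_n$ is interior to $\Theta$. Taylor's theorem gives the quadratic bounds, and the result applies to every prior on the interior of $\Theta$.

## 5. Illustrative Examples

### 5.1. A Dogmatic Prior

Let the $X_i\sim\mathcal N(\theta,I_d)$ be independent, and let $\Pi=\delta_0$. Theorem 1 gives
$$
Q_n=s\,\delta_0+(1-s)\,\delta_{\bar X_n},\qquad s=\min\Big\{1,\frac{2\kappa}{n|\bar X_n|^2}\Big\}.
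$$
The prior is kept intact until the chi-square statistic $n|\bar X_n|^2$ exceeds $2\kappa$, and is then given up continuously. The posterior mean is $\big(1-2\kappa/(n|\bar X_n|^2)\big)_+\bar X_n$, a positive-part James–Stein estimator.

### 5.2. An Infinite Dimensional Model

Observe $X_j=\theta_j+n^{-1/2}\xi_j$ for $j\ge1$, with independent standard Gaussian $\xi_j$. For $\alpha>1/2$, let $\Theta=\{\theta\in\ell^2:\sum_jj^{2\alpha}\theta_j^2\le1\}$. Relative to the law $\mu$ of the data at $\theta=0$,
$$
\log p_\theta=n\sum_jX_j\theta_j-\tfrac n2\|\theta\|^2 .
$$
Almost surely $\sum_jj^{-2\alpha}X_j^2<\infty$. The log-likelihood is then continuous and strongly concave on the compact convex set $\Theta$. Hence $\hat\theta_n$ exists and $\ell_n(\theta)\ge\frac n2\|\theta-\hat\theta_n\|^2$.

Put $d_n=n^{1/(2\alpha+1)}$. Add the non-negative term $\frac{d_n}2(1-\sum_jj^{2\alpha}\theta_j^2)$ to $\log p_\theta$ and maximise over each coordinate freely. This gives
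$$
\sup_\Theta\log p_\theta\le\frac{d_n}2+\sum_j\frac{n^2X_j^2}{2(n+d_nj^{2\alpha})}.
$$
Exponentiating and integrating against $\mu$,
$$
\log\mathcal C_n\le\frac{d_n}2+\frac12\sum_j\log\big(1+(d_n/j)^{2\alpha}\big)\le c_\alpha d_n,\qquad c_\alpha:=\frac12+\frac12\int_0^\infty\log(1+x^{-2\alpha})\,dx .
$$
Now use $D_{\kappa_n}$ with $\kappa_n=(c_\alpha+1)d_n$. We have $\|\theta-\theta_0\|^2\le\frac4n(\ell_n(\theta)+\ell_n(\theta_0))$, and Jensen's inequality gives $\mathbb E_{\theta_0}\ell_n(\theta_0)\le\log\mathcal C_n$. Proposition 6 and Theorem 1 therefore yield
$$
\sup_\Pi\mathbb P_\Pi(Q_n\ne\Pi_n)\le e^{-d_n},\qquad
\sup_\Pi\sup_{\theta_0\in\Theta}\mathbb E_{\theta_0}\int\|\theta-\theta_0\|^2\,Q_n(d\theta)\le4(2c_\alpha+1)\,n^{-\frac{2\alpha}{2\alpha+1}} .
$$
Under every prior, the posterior contracts at the minimax rate at every true parameter. If the prior is well specified, it is the Bayes posterior with probability at least $1-e^{-d_n}$.

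### 5.3. The Choice of $\kappa$

In Theorem 4, suppose we tolerate disagreement with probability $\delta\in(0,1)$. Take $x=\log(9/\delta)$ and
$$
\kappa=\frac d2+\sqrt{dx}+x .
$$
Since $x>2$, this satisfies $\kappa-\sqrt\kappa\ge d/2+1$. The bound $\mathbb P(\chi^2_d\ge d+2\sqrt{dx}+2x)\le e^{-x}$ of [12, Lemma 1] then gives disagreement probability at most $\delta$. This choice depends on neither $n$ nor $\Pi$, and for large $d$ it is asymptotic to the threshold $d/2$.

## 6. Proofs

### 6.1. The Limited Divergence and its Posteriors

**Lemma 1.** *Let $g$ be admissible. The minimisers of $G_g$ form a non-empty compact subset of $(0,1]$. Each minimiser $s$ satisfies $s\,\Pi^{sg}g\le\kappa$, with equality if $s<1$. Moreover, for every $\nu\in\mathcal P(\Theta)$,*
$$
V(g)\le\nu g+D_\kappa(\nu:\Pi).\tag{5}
$$

*Proof.* The function $ge^{-sg}$, taken to be $0$ where $g=\infty$, is bounded locally uniformly in $s>0$. Hence $G_g$ is differentiable, with $G_g'(s)=\Pi^{sg}g-\kappa/s$. Since $G_g(s)\ge\kappa\log(1/s)$, the minimisation may be restricted to the compact interval $I=[e^{-G_g(1)/\kappa},1]$. This gives the first claim, and the first order conditions give the second.

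Inequality (5) holds for $g\wedge k$ by Definition 2. Each $G_{g\wedge k}$ is also minimised on $I$, and $G_{g\wedge k}\uparrow G_g$ pointwise as $k\to\infty$. By Dini's theorem the convergence is uniform on $I$. So $V(g\wedge k)\to V(g)$, and (5) follows. ∎

*Proof of Theorem 1.* **Properties of $D_\kappa$.** Convexity is immediate from the definition, and $f=0$ shows that $D_\kappa\ge0$. Since $V(f)\le-\log\Pi e^{-f}$, the Donsker–Varadhan inequality gives $D_\kappa\le D_{KL}$. In particular $D_\kappa(\Pi:\Pi)=0$.

If $\nu\ne\Pi$, choose $A$ with $\Pi A>\nu A$ and let $f=\varepsilon\mathbf 1_A$ with $0<\varepsilon\le\kappa$. Then $G_f'\le0$, so $V(f)=G_f(1)=\varepsilon\,\Pi A+O(\varepsilon^2)$. Taking $\varepsilon$ small gives $D_\kappa(\nu:\Pi)>0$.

Given $0\le f\le M$, choose continuous $0\le f_j\le M$ converging to $f$ in $L^1(\nu+\Pi)$. Then $|V(f_j)-V(f)|\le e^M\Pi|f_j-f|\to0$. The supremum in Definition 2 may thus be restricted to continuous $f$, which proves lower semi-continuity.

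For a Markov kernel $K$, Jensen's inequality gives $(\Pi K)e^{-sf}\ge\Pi e^{-sKf}$. Writing the prior as a subscript of $V$, we obtain
$$
V_{\Pi K}(f)-(\nu K)f\le V_\Pi(Kf)-\nu(Kf)\le D_\kappa(\nu:\Pi).
$$
Hence $D_\kappa$ is monotone.

**The measures (4) are minimisers.** Write $\ell=\ell_n$ and $S=S_n$. The set $S$ consists of the minimisers of $G_\ell$, so it is non-empty and compact by Lemma 1. For $\rho\in\mathcal P(S)$ let $\mu_\rho=\int s\,\Pi^{s\ell}\rho(ds)$. A measure $Q$ of the form (4) satisfies $Q\ge\mu_\rho$ and $Q\ell=\mu_\rho\ell$, and Lemma 1 gives $\mu_\rho\ell\le\kappa$.

For bounded $f\ge0$, Jensen's inequality gives
$$
\Pi e^{-sf}\ge\Pi e^{-s\ell}\cdot\Pi^{s\ell}e^{-s(f-\ell)}\ge\Pi e^{-s\ell}\cdot\exp\{-s\,\Pi^{s\ell}(f-\ell)\}.
$$
So $V(f)\le G_f(s)\le V(\ell)+s\,\Pi^{s\ell}(f-\ell)$ for each $s\in S$. Integrating against $\rho$ yields $V(f)\le V(\ell)+Qf-Q\ell$. Taking the supremum over $f$, we get $Q\ell+D_\kappa(Q:\Pi)\le V(\ell)$. By (5), $Q$ is a minimiser and the minimum value is $V(\ell)$.

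**There are no other minimisers.** Let $Q$ be any minimiser. Let $\Phi$ be the convex cone of bounded measurable $\varphi$ with $\varphi\ge-C\ell$ for some $C>0$. For $\varphi\in\Phi$ and small $\varepsilon>0$, the function $\ell+\varepsilon\varphi$ is admissible, so (5) gives $V(\ell+\varepsilon\varphi)\le V(\ell)+\varepsilon Q\varphi$. Uniformly in $s\in(0,1]$,
$$
G_{\ell+\varepsilon\varphi}(s)=G_\ell(s)-\log\Pi^{s\ell}e^{-s\varepsilon\varphi}=G_\ell(s)+\varepsilon s\,\Pi^{s\ell}\varphi+O(\varepsilon^2).
$$
If $s_\varepsilon$ minimises $G_{\ell+\varepsilon\varphi}$, it follows that
$$
0\le G_\ell(s_\varepsilon)-V(\ell)\le\varepsilon\big(Q\varphi-s_\varepsilon\Pi^{s_\varepsilon\ell}\varphi\big)+O(\varepsilon^2).
$$
As $\varepsilon\downarrow0$, the $s_\varepsilon$ therefore have a limit point $s\in S$, and $Q\varphi\ge s\,\Pi^{s\ell}\varphi$ there. We have shown that
$$
\inf_{\varphi\in\Phi}\ \max_{\rho\in\mathcal P(S)}\ (Q\varphi-\mu_\rho\varphi)\ge0 .
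$$
The expression in brackets is affine in each variable and continuous in $\rho$. The set $\Phi$ is convex, and $\mathcal P(S)$ is convex and compact. Under these conditions the minimax theorem [6] allows the infimum and the maximum to be exchanged. Hence there is one $\rho$ with $Q\varphi\ge\mu_\rho\varphi$ for all $\varphi\in\Phi$.

Indicator functions show that $Q\ge\mu_\rho$. The choice $\varphi=-(\ell\wedge1)$ then shows that $Q-\mu_\rho$ is carried by $\{\ell=0\}$. Its mass is $\int(1-s)\rho(ds)$, so $Q$ has the form (4). ∎

### 6.2. Collapse under Bounded Divergences

*Proof of Theorem 2.* The function $b(\theta):=D(\delta_\theta:\Pi)$ is finite and lower semi-continuous, hence Borel. Let $N$ be the set of interior points $\theta$ that, for some rational $a>b(\theta)$, fail to be a Lebesgue density point of $\{b<a\}$. By the Lebesgue density theorem, $N$ is null.

If $\Pi$ has no atoms, exchanging two points of $\Theta$ preserves $\Pi$. If $D$ is also monotone, $b$ is therefore constant and $N$ is empty.

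Let $\theta^\star\notin N$, fix a rational $a>b(\theta^\star)$, and put $A=\{b<a\}$. Since $\theta^\star$ is a density point of $A$, we have $\operatorname{dist}(x,A)=o(|x-\theta^\star|)$ as $x\to\theta^\star$. By Assumption 3, $\zeta_n:=n\operatorname{dist}(\hat\theta_n,A)^2\to0$ in probability. Compare $Q_n$ with the Dirac measures at points of $A$ and use (3). For some constant $C$, almost surely for large $n$,
$$
Q_n\ell_n+D(Q_n:\Pi)\le a+C\zeta_n .\tag{6}
$$

Every subsequence has a further subsequence along which $\zeta_n\to0$ almost surely. Along it $Q_n\ell_n$ is eventually bounded, so $Q_n\to\delta_{\theta^\star}$ weakly by (3). Lower semi-continuity gives $\liminf D(Q_n:\Pi)\ge b(\theta^\star)$, and then (6) gives $\limsup Q_n\ell_n\le a-b(\theta^\star)$. Since $a$ may be arbitrarily close to $b(\theta^\star)$, we conclude that $Q_n\ell_n\to0$ in probability.

Fix $\varepsilon>0$ and let $U_n$ be the closed ball of radius $\varepsilon/\sqrt n$ about $\hat\theta_n$. By (3) and Markov's inequality, $Q_nU_n\to1$ in probability. When $Q_nU_n>\max\{\gamma,1-\gamma\}$, a smallest ball of mass at least $\gamma$ meets $U_n$ and has radius at most $\varepsilon/\sqrt n$. It can then contain $\theta^\star$ only if $\sqrt n|\hat\theta_n-\theta^\star|\le3\varepsilon$. By Assumption 3, the limiting probability of this event tends to $0$ with $\varepsilon$. ∎

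### 6.3. Eventual Agreement with Bayes

*Proof of Theorem 3.* Let $\pi$ be the prior density near $\theta^\star$. Fix a sample path on which Assumption 2 holds for all rational $\eta$. For $u>0$ and $j\in\{0,1\}$ put
$$
I_j(n,u):=u^{d/2}\,\Pi\big[(u\Lambda_n)^je^{-u\Lambda_n}\big].
$$
We claim that, as $\min\{n,u\}\to\infty$,
$$
I_j(n,u)\to\pi(\theta^\star)\int_{\mathbb R^d}q^je^{-q}\,dh .\tag{7}
$$
This is Laplace's method. Take $r,c$ from (3) with $\eta=1/2$, with $r$ so small that $\pi$ exists and is bounded within distance $2r$ of $\theta^\star$. The region $|\theta-\hat\theta_n|>r$ contributes at most $u^{d/2}(1+uc)e^{-uc}\to0$. On the remaining ball, substitute $h=\sqrt u(\theta-\hat\theta_n)$. The integrand is dominated by a multiple of $(1+q)e^{-q/2}$. It converges pointwise to $\pi(\theta^\star)q^je^{-q}$, because (3) holds for arbitrarily small $\eta$. This proves (7).

Let $F_n(u)=u^\kappa\,\Pi e^{-u\Lambda_n}$. Then $s\in S_n$ if and only if $u=sn\beta$ maximises $F_n$ on $(0,n\beta]$. By (7),
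$$
\frac{d\log F_n(u)}{d\log u}=\kappa-\frac{I_1(n,u)}{I_0(n,u)}\to\kappa-\frac d2 .
$$
So for $\kappa\ne d/2$ there is $u_0$ such that, for all large $n$, this derivative has the sign of $\kappa-d/2$ throughout $[u_0,\infty)$.

If $\kappa>d/2$, then $F_n$ is strictly increasing on $[u_0,n\beta]$ and at most $u_0^\kappa$ on $(0,u_0]$. Also $F_n(n\beta)\to\infty$ by (7). Hence $S_n=\{1\}$ for large $n$.

If $\kappa<d/2$, then $S_n\subset(0,u_0/(n\beta)]$ for large $n$, and by (3) the minimiser $\hat\theta_n$ is unique. Both conclusions now follow from (4). ∎

### 6.4. Agreement under Every Prior

*Proof of Proposition 6.* Under $\mathbb P_\Pi$, the function $\ell=\ell_n$ is almost surely admissible. Write $Z(s)=\Pi e^{-s\ell}$. The set $B_n$ is measurable, being the union over $k\ge2$ of the events $\{\sup_{s\le1-1/k}s^\kappa Z(s)\ge Z(1)\}$.

On $B_n$ choose $s\in S_n$ with $s<1$. Then $s^\kappa Z(s)\ge Z(1)$, and $s\,\Pi^{s\ell}\ell=\kappa$ by Lemma 1. Consequently
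$$
1\le\frac{s^\kappa Z(s)}{Z(1)}\,\Pi^{s\ell}\Big[1+m\Big(\frac{s\ell}\kappa-1\Big)\Big]
=\Pi_n\Big[s^\kappa e^{(1-s)\ell}\Big(1+m\Big(\frac{s\ell}\kappa-1\Big)\Big)\Big].
$$
For $y>0$ we have $s^\kappa e^{-sy}\le(\kappa/y)^\kappa e^{-\kappa}$ and $sy\le y$. So the last integrand is at most $\phi_m(\ell)$ where $\ell>0$. Where $\ell=0$ it is negative. The data-dependent $s$ has now disappeared, and
$$
\mathbf 1_{B_n}\le\Pi_n\phi_m(\ell_n)=\mathbb E_\Pi[\phi_m(Y_n)\mid X_1^n].
$$
Multiplying by $\mathbf 1_E$ and taking expectations proves the first bound.

For the second, take $m=\kappa$. Bernoulli's inequality $1+\kappa(x-1)\le x^\kappa$ gives $\phi_\kappa(y)\le e^{y-\kappa}$. Finally, $\mathbb E_\theta e^{\ell_n(\theta)}\le\int p_{\hat\theta_n}\,d\mu=\mathcal C_n$ for every $\theta$. ∎

**Lemma 2.** *Let $2Y\sim\chi_d^2$ and $m=\kappa-d/2$. If $m\ge1+\sqrt\kappa$, then $\mathbb E\phi_m(Y)\le9\,\mathbb P(Y>\kappa)$.*

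*Proof.* The variable $Y$ has density $y^{d/2-1}e^{-y}/\Gamma(d/2)$. Put $T=\kappa^{d/2}e^{-\kappa}/\Gamma(d/2)$ and $a=1-1/m$. Substituting $y=\kappa x$,
$$
\mathbb E\phi_m(Y)=T\int_a^\infty m(x-a)\,x^{-m-1}\,dx=\frac{T\,a^{1-m}}{m-1}\le\frac{eT}{m-1}.
$$
For the tail, substitute $y=\kappa e^x$ and apply Jensen's inequality to the exponential law of rate $m$:
$$
\mathbb P(Y>\kappa)=\frac Tm\int_0^\infty me^{-mx}e^{-\kappa(e^x-1-x)}\,dx\ge\frac Tm\exp\Big\{-\frac\kappa{m(m-1)}\Big\}.
$$
Since $\kappa\le(m-1)^2$, the last exponent is at least $-a$. The ratio $\mathbb E\phi_m(Y)/\mathbb P(Y>\kappa)$ is thus at most $e^{1+a}/a$. As $\kappa>m>1$, we have $m>2$ and so $a\in(1/2,1)$. On this interval $e^{1+a}/a\le2e^{3/2}<9$. ∎

*Proof of Theorem 4.* Robustness is part of Theorem 1. Under every $P_\theta$,
$$
2\ell_n(\theta)=|\mathbf A(\hat\theta_n-\theta)|^2/\sigma^2\sim\chi^2_d .
$$
Hence $2Y_n\sim\chi_d^2$ under every $\mathbb P_\Pi$. Since $\{Q_n\ne\Pi_n\}\subset B_n$, the upper bound follows from Proposition 6 and Lemma 2.

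For the lower bound take $\Pi=\delta_\theta$, so that $\Pi_n=\delta_\theta$. A $\kappa$-robust rule cannot return this measure when $\ell_n(\theta)>\kappa$. That event has probability $\mathbb P(\chi_d^2>2\kappa)$. ∎

*Proof of Theorem 7.* Let $m=\kappa-d/2$. By Proposition 6,
$$
\mathbb P_\Pi(B_n)\le\mathbb P_\Pi(E_n^c)+\mathbb E_\Pi[\phi_m(Y_n)\mathbf 1_{E_n}].
$$
By dominated convergence, the first term tends to $0$ and $2Y_n\to\chi_d^2$ in law under $\mathbb P_\Pi$. In view of Lemma 2, it suffices to show that the variables $\phi_m(Y_n)\mathbf 1_{E_n}$ are uniformly integrable.

Fix $\theta\in\Theta$ and $y\ge1$. Among the points of $\Theta$ within distance $\sqrt{y/(cn)}$ of $\theta$, take a maximal $n^{-1/2}$-separated set $\{\theta_i\}$. By comparison of volumes, it has at most $(1+2\sqrt{y/c})^d$ elements. On $E_n\cap\{\ell_n(\theta)\le y\}$, the point $\hat\theta_n$ lies within $n^{-1/2}$ of some $\theta_i$, and then $p_{\hat\theta_n}\le e^Cp_{\theta_i}$. Therefore
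$$
\mathbb E_\theta\big[e^{\ell_n(\theta)}\mathbf 1_{E_n\cap\{\ell_n(\theta)\le y\}}\big]\le e^C\sum_i\int p_{\theta_i}\,d\mu\le C_1y^{d/2},
$$
with $C_1$ independent of $\theta$, $n$, and $y$. Also $\phi_m(y)\le C_2e^yy^{1-\kappa}$. Summing over dyadic ranges of $Y_n$,
$$
\mathbb E_\Pi\big[\phi_m(Y_n)\mathbf 1_{E_n\cap\{Y_n>2^J\}}\big]\le C_1C_2\,2^{d/2}\sum_{j\ge J}2^{j(1-m)} .
$$
Since $m>1$, this tends to $0$ as $J\to\infty$, uniformly in $n$. As $\phi_m$ is bounded on bounded intervals, uniform integrability follows. ∎

### 6.5. The Rate at which a Prior is Forgotten

*Proof of Theorem 5.* The argument has three steps. Monotonicity bounds the optimal value of (1) by that of a two-point problem. A Bernstein–von Mises theorem forces this value to grow at least like $\frac d2\log n$. That growth keeps mass on $\theta_1$.

**Reduction to two points.** For $w\in[0,1]$ and $t\ge0$ define
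$$
\psi(w):=D\big(w\delta_{\theta_1}+(1-w)\delta_{\theta^\star}:\delta_{\theta_1}\big),\qquad v(t):=\inf_{w\in[0,1]}\{tw+\psi(w)\}.
$$
The function $v$ is non-random and non-decreasing, and $0\le v(t)\le t$.

Consider two kernels. The first sends $\theta_1$ to a given $\Pi$ and every other point to a given $R$. The second fixes $\theta_1$ and sends every other point to $\theta^\star$. By monotonicity, for all $\Pi,R,\nu\in\mathcal P(\Theta)$,
$$
D\big(w\Pi+(1-w)R:\Pi\big)\le\psi(w),\qquad D(\nu:\delta_{\theta_1})\ge\psi(\nu\{\theta_1\}).\tag{8}
$$
Taking $R=\delta_{\hat\theta_n}$ shows that, for every prior and whenever $\ell_n$ is bounded,
$$
W_n:=\inf_\nu\{\nu\ell_n+D(\nu:\Pi)\}\le v(\Pi\ell_n).\tag{9}
$$

**Growth of $v$.** Let $\Pi$ and $Q_n$ be the prior and the posteriors in the hypothesis. Fix $\lambda>1$, and choose $\eta\in(0,1)$ so that
$$
\tau:=\frac{(1+\eta)^2}{(1-\eta)\lambda}<1 .
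$$
Take $r,c$ from Assumption 2 for this $\eta$. For $\varepsilon>0$, consider the event on which (3) holds and
$$
\sup_\Theta|L_n-L|\le\varepsilon,\qquad Q_n\ell_n\ge d/2-\varepsilon,\qquad\sqrt n|\hat\theta_n-\theta^\star|\le\varepsilon .\tag{10}
$$
Condition (3) and the first condition in (10) have probability tending to $1$. So does the second. Indeed, for any $M>0$ and $\eta'\in(0,1)$, Assumption 2 eventually gives
$$
\ell_n(\theta)\ge(1-\eta')\min\{q(\sqrt{n\beta}(\theta-\hat\theta_n)),M\}\quad\text{on }\Theta,
$$
and $q$ has mean $d/2$ under $\mathcal N(0,H^{-1})$. The last condition has positive limiting probability by Assumption 3. The event is therefore non-empty for all large $n$.

For each large $n$ we may thus select one sample of size $n$ satisfying (3) and (10), with $\varepsilon=\varepsilon_n\to0$. In the rest of this step, all quantities are evaluated at these samples. They need not extend one another, because the functional $D(\cdot:\Pi)$ does not depend on the data.

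Let $n_{j+1}=\lceil\lambda n_j\rceil$ with $n_0$ large, and write $n=n_j$ and $n'=n_{j+1}$. We claim that
$$
\ell_n\le\tau\ell_{n'}+o(1)\quad\text{uniformly on }\Theta\text{ as }j\to\infty.\tag{11}
$$
For $|\theta-\theta^\star|\le r/2$, this follows from (3), the inequality
$$
q(\theta-\hat\theta_n)\le(1+\eta)\,q(\theta-\hat\theta_{n'})+(1+\eta^{-1})\,q(\hat\theta_{n'}-\hat\theta_n),
$$
and the fact that $n\,q(\hat\theta_{n'}-\hat\theta_n)\to0$ by (10). For $|\theta-\theta^\star|>r/2$, the function $\Lambda_{n'}$ is bounded away from $0$ by (3), while $\sup_\Theta|\Lambda_n-\Lambda_{n'}|\to0$. There we eventually have $\Lambda_n\le(1+\eta)\Lambda_{n'}$, and hence $\ell_n\le\tau\ell_{n'}$. This proves (11).

Using $Q_{n'}$ as a competitor at sample size $n$,
$$
W_n\le Q_{n'}\ell_n+D(Q_{n'}:\Pi)\le W_{n'}-(1-\tau)\,Q_{n'}\ell_{n'}+o(1).
$$
By (10) and summation, $\liminf_jW_{n_j}/j\ge(1-\tau)d/2$. By (9), (10), and the boundedness of $L$, we have $W_n\le v(Cn)$ for a constant $C$. Since $\log n_j\sim j\log\lambda$ and $v$ is non-decreasing,
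$$
\liminf_{t\to\infty}\frac{v(t)}{\log t}\ge\frac{(1-\tau)d}{2\log\lambda}.
$$
Letting $\eta\downarrow0$ and then $\lambda\downarrow1$ gives
$$
\liminf_{t\to\infty}\frac{v(t)}{\log t}\ge\frac d2 .\tag{12}
$$

**The dogmatic prior.** Return to the actual data, and put $t_n=\ell_n(\theta_1)$ and $w_n=Q_n'\{\theta_1\}$. By Assumptions 2 and 4, $L(\theta_1)>L(\Theta)$ and $t_n\sim n\beta(L(\theta_1)-L(\Theta))$ almost surely. By (8), and (9) for the prior $\delta_{\theta_1}$,
$$
t_nw_n+\psi(w_n)\le Q'_n\ell_n+D(Q'_n:\delta_{\theta_1})\le v(t_n).
$$
Thus $v(t)\le tw_n+\psi(w_n)\le v(t_n)+w_n(t-t_n)$ for all $t\ge0$. In particular,
$$
v(t_{n_{j+1}})-v(t_{n_j})\le w_{n_j}t_{n_j}\,(\lambda-1+o(1)).
$$
Summing over $j$ and comparing with (12),
$$
\frac d2\le\frac{\lambda-1}{\log\lambda}\,\limsup_nw_nt_n .
$$
Letting $\lambda\downarrow1$ proves the lower bound.

For $D=D_\kappa$, the function $s^\kappa e^{-st_n}$ is maximised only at $s=\kappa/t_n$ once $t_n>\kappa$. Theorem 1 then gives $w_nt_n=\kappa$. ∎

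## 7. Concluding Remarks

The prior-free guarantee of [13] is compatible with Bayes' rule, although the bounded divergences that first delivered it are not. The divergence $D_\kappa$ keeps the guarantee whenever the Bayes posterior is defined. In the Gaussian linear model, its worst-case probability of contradicting a well specified Bayesian is within a constant factor of the least possible.

The results have limits. When the prior is badly wrong, (4) places most of its mass on the loss minimiser, so it gives a good estimate but no useful credible set. Theorems 2 and 5 concern a fixed divergence and learning rate, and do not cover bounds that grow with $n$. We also do not know the best constant in Theorem 4. The proof of Lemma 2 gives $e+o(1)$ in place of $9$ as $\kappa\to\infty$ with $d$ fixed.

Finally, the family $\mathcal Q$ matters. If it consists of Gaussian measures, degenerate ones included, then every member other than $\delta_{\theta_1}$ gives $\theta_1$ mass zero. By (8), a monotone divergence can then leave the prior $\delta_{\theta_1}$ only if $\psi(0)<\infty$, in which case it is bounded. If it is also lower semi-continuous, Theorem 2 applies. Within this class of divergences, robustness and non-degenerate uncertainty therefore require a richer family, such as the mixtures in (4). Determining how much of Theorem 4 survives for computationally tractable families of mixtures remains open.
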